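# A Short Proof of Strong Convergence for a Split Variational Inclusion Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Izuchukwu [Filomat 32 (2018), 2921–2932] proposed an anchored algorithm for a split monotone variational inclusion problem in Hilbert spaces. We give a short proof of its strong convergence, under their conditions on the operators and parameters, whenever the solution set meets the set $C$ onto which the algorithm projects. Their proof uses this condition tacitly, and without it their theorem is false. We also determine exactly when their conclusion holds in its absence. The proof shows directly that the iterates form a Cauchy sequence. It uses no weak convergence, no subsequences and no division into cases.

*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47H05, 47J25.

*Keywords.* Split variational inclusion problem; Halpern iteration; averaged mapping; asymptotic radius; quadratic penalty.

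## 1. Introduction

Throughout, $H,H_1,H_2$ are real Hilbert spaces, and $F(T)$ is the fixed point set of a mapping $T$. We call $T:H\to H$

(i) *$\mu$-strictly pseudocontractive*, where $0\le\mu<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\mu\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in H,$$
and *nonexpansive* if this holds with $\mu=0$;

(ii) *$\alpha$-inverse strongly monotone* ($\alpha$-ism), where $\alpha>0$, if
$$\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2\quad\forall x,y\in H;$$

(iii) *averaged with constant $c>0$* if
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2\quad\forall x,y\in H.\tag{1}$$

Averaged mappings are nonexpansive, and $\alpha$-ism mappings are $\frac1\alpha$-Lipschitz. The metric projection $P_C$ onto a nonempty closed convex set $C$ satisfies (1) with $c=1$. If $M:H\to2^H$ is maximal monotone and $\lambda>0$, the resolvent $J^M_\lambda=(I+\lambda M)^{-1}$ is single valued and defined on all of $H$ (see [4]).

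Split problems go back to Censor and Elfving [6], who sought a point of one convex set whose image under a linear operator lies in another. Byrne [5] solved this problem by the CQ algorithm. Censor, Gibali and Reich [7] replaced the two sets by solution sets of variational inequalities, and Moudafi [16] by solution sets of monotone inclusions. Tian and Jiang [20] coupled a variational inequality with a fixed point problem.

Continuing this line, Ezeora and Izuchukwu [11] studied the problem of finding a point of
$$\Gamma=\{z\in H_1:\ 0\in f(z)+M(z),\ Az\in F(S)\}.\tag{2}$$
Here $A:H_1\to H_2$ is nonzero, bounded and linear, $M$ is maximal monotone, $f$ is inverse strongly monotone and $S$ is strictly pseudocontractive. With $T_\gamma=\gamma I+(1-\gamma)S$, their algorithm reads
$$\begin{cases}u_n=(1-\beta_n)x_n+\beta_nu,\\ y_n=P_C\big(u_n-\gamma_nA^*(I-T_\gamma)Au_n\big),\\ x_{n+1}=J^M_\lambda(I-\lambda f)y_n,\quad n\ge1.\end{cases}\tag{3}$$
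Their main result [11, Theorem 3.2] asserts that $\{x_n\}$ converges strongly to a point of $\Gamma$, provided that $\Gamma\ne\emptyset$ and the parameters are as in Theorem 3.2 below.

**Remark 1.1.** As printed, this assertion is false, because nothing relates $C$ to $\Gamma$. Take $H_1=H_2=\mathbb R$, $A=I$, $M=f=S=0$ and $C=[1,2]$. Then $\Gamma=\{0\}$, but $x_{n+1}=y_n\ge1$ for all $n$. The intended hypothesis is $\Gamma\cap C\neq\emptyset$: estimate (15) of [11] needs a point of $\Gamma$ lying in $C$, and the proof there places the limit in $\Gamma\cap C$. We shall use no result of [11]. In particular, we avoid its Proposition 3.1, which fails for $M=0$, $f=I$, $\lambda=\frac32$.

Algorithm (3) is an iteration of Halpern type [13]. The convergence of such iterations under the sole conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ is known for strongly nonexpansive mappings (Saejung [17]) and for suitable sequences of mappings (Aoyama, Kimura and Kohsaka [1]). The corrected theorem can be deduced from [1, Theorem 4.1], so our contribution is the proof.

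The shortest earlier arguments known to us project $u$ onto the solution set $\Omega$, show that the iterates are bounded, and derive
$$\|x_{n+1}-p\|^2\le(1-\beta_n)\|x_n-p\|^2+2\beta_n\langle u-p,u_n-p\rangle,\qquad p=P_\Omega u.$$
The difficulty is the last term. One selects indices along which the residuals vanish, by Maingé's lemma [15] or a streamlined form of it such as that of Saejung and Yotkaew [18]. One then extracts a weak cluster point, places it in $\Omega$ by demiclosedness, and applies the variational characterization of $P_\Omega$. Sipoş [19] replaces the weak limit by the convergence of an implicit approximating curve, but keeps Maingé's lemma. Barros et al. [3], working in $\mathbb R^n$, use a subsequence lemma of their own.

We remove all of these steps. Instead of comparing $x_n$ with a solution, we compare it with a sequence of near-minimizers of a quadratic penalty problem. The troublesome term is then replaced by the gap between the optimal value of that problem and its limit. This gap tends to zero simply because the optimal value is monotone and bounded. We obtain the theorem of [11] for $\Gamma\cap C\ne\emptyset$, with the limit identified (Theorem 3.2), and a necessary and sufficient condition for its conclusion when only $\Gamma\neq\emptyset$ is assumed (Corollary 3.3).

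Several ingredients are borrowed. The quadratic penalty is due to Courant [9] and the asymptotic radius to Edelstein [10]. Almost fixed points that are almost nearest to the anchor were used to eliminate weak compactness from proofs of the theorems of Browder and Wittmann by Kohlenbach [14] and by Ferreira, Leuştean and Pinto [12]. A descent inequality of the form (6) below, with a solution as the point of comparison, is the standing assumption of [3]. We have not found in the literature the resulting recursion (7), which is the core of our proof.

## 2. Preliminaries

We need three elementary lemmas. The first is well known (see [8]), and the third is a special case of a lemma of Xu [21]. We prove all three.

**Lemma 2.1.** *Let $M:H\to2^H$ be maximal monotone, let $f:H\to H$ be $\alpha$-ism, and let $0<\lambda<2\alpha$. Then $R=J_\lambda^M(I-\lambda f)$ is averaged with constant $1-\frac{\lambda}{2\alpha}$, and $F(R)=(M+f)^{-1}(0)$.*

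*Proof.* By definition, $z=Rx$ if and only if $x-z-\lambda f(x)\in\lambda M(z)$. Taking $z=x$ identifies $F(R)$. Put $d=Rx-Ry$, $e=x-y-d$ and $g=f(x)-f(y)$. Monotonicity of $M$ gives
$$\langle e,d\rangle\ge\lambda\langle g,d\rangle=\lambda\langle g,x-y\rangle-\lambda\langle g,e\rangle\ge\lambda\big(\alpha\|g\|^2-\|g\|\|e\|\big)\ge-\tfrac{\lambda}{4\alpha}\|e\|^2 .$$
Hence $\|x-y\|^2=\|d+e\|^2\ge\|d\|^2+(1-\frac\lambda{2\alpha})\|e\|^2$. □

**Lemma 2.2.** *Let $\{q_k\}\subset H$ be bounded, and put $\rho(x)=\limsup_{k\to\infty}\|x-q_k\|$. For all $x,y\in H$:*

*(i) $\|x-y\|\le\rho(x)+\rho(y)$ and $\rho(x)\le\|x-y\|+\rho(y)$.*

*(ii) If $w=(1-\beta)x+\beta y$ with $\beta\in(0,1)$, then*
$$\rho(w)^2\le(1-\beta)\rho(x)^2+\beta\rho(y)^2-\beta\|w-y\|^2.$$

*(iii) If $T$ is averaged with constant $c$ and $\|q_k-Tq_k\|\to0$, then*
$$\rho(Tx)^2\le\rho(x)^2-c\|x-Tx\|^2.$$

*Proof.* Part (i) is the triangle inequality. For (ii), take the upper limit in the identity
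$$\|w-q_k\|^2=(1-\beta)\|x-q_k\|^2+\beta\|y-q_k\|^2-\beta(1-\beta)\|x-y\|^2,$$
and note that $(1-\beta)\|x-y\|^2\ge(1-\beta)^2\|x-y\|^2=\|w-y\|^2$. For (iii), take the upper limit in (1) with $y=q_k$. □

**Lemma 2.3.** *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\beta_n)a_n+\beta_n\varepsilon_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $\varepsilon_n\to0$. Then $a_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ with $\varepsilon_n\le\varepsilon$ for $n\ge N$. For such $n$ we have $a_{n+1}-\varepsilon\le(1-\beta_n)(a_n-\varepsilon)$. Thus $a_{n+1}\le\varepsilon+a_N\prod_{j=N}^n(1-\beta_j)$, and the product tends to $0$. □

## 3. Main Results

**Proposition 3.1.** *Let $C\subset H$ be closed and convex, let $B:H\to H$ be $\kappa$-ism, and let $R:H\to H$ be averaged. Suppose that $\Omega=C\cap B^{-1}(0)\cap F(R)\ne\emptyset$. Let $\{\gamma_n\}\subset[a,b]\subset(0,2\kappa)$, and let $\{\beta_n\}\subset(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. For $x_1,u\in H$, define*
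$$u_n=(1-\beta_n)x_n+\beta_nu,\quad v_n=u_n-\gamma_nBu_n,\quad y_n=P_Cv_n,\quad x_{n+1}=Ry_n.$$
*Then $\{x_n\}$ converges strongly to the unique point of $\Omega$ nearest to $u$.*

*Proof.* The residual
$$r(x)=\max\{a\|Bx\|,\ \|x-P_Cx\|,\ \|x-Rx\|\}$$
is continuous and vanishes exactly on $\Omega$. For $t>0$, put
$$m(t)=\inf_{x\in H}\big\{\|x-u\|^2+t\,r(x)^2\big\}.$$
This function is nondecreasing and is bounded by $\|q-u\|^2$ for each $q\in\Omega$. Hence
$$m_\infty:=\lim_{t\to\infty}m(t)\le\|q-u\|^2\quad\forall q\in\Omega.\tag{4}$$
Choose $q_k$ with $\|q_k-u\|^2+k\,r(q_k)^2\le m_\infty+\frac1k$. Then $\{q_k\}$ is bounded and, with $\rho$ as in Lemma 2.2,
$$r(q_k)\to0,\qquad\rho(u)^2\le m_\infty.\tag{5}$$

By Lemma 2.1 with $M=0$, each $I-\gamma_nB$ is averaged with constant $1-\frac b{2\kappa}$. So the mappings $I-\gamma_nB$, $P_C$ and $R$ satisfy (1) with a common constant $c>0$. Since $r(q_k)\to0$, Lemma 2.2(iii) applies to each of them. Put $s_n=\|u_n-v_n\|+\|v_n-y_n\|+\|y_n-x_{n+1}\|$. Applying the lemma three times gives
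$$\rho(x_{n+1})^2\le\rho(u_n)^2-c\big(\|u_n-v_n\|^2+\|v_n-y_n\|^2+\|y_n-x_{n+1}\|^2\big)\le\rho(u_n)^2-\tfrac c3s_n^2.$$
Moreover $r(u_n)\le2s_n$, because
$$\begin{aligned}a\|Bu_n\|&\le\|u_n-v_n\|\le s_n,\\ \|u_n-P_Cu_n\|&\le\|u_n-y_n\|\le s_n,\\ \|u_n-Ru_n\|&\le\|u_n-x_{n+1}\|+\|Ry_n-Ru_n\|\le2s_n.\end{aligned}$$
Therefore, with $\delta=c/12$,
$$\rho(x_{n+1})^2\le\rho(u_n)^2-\delta\,r(u_n)^2.\tag{6}$$

Now (6), Lemma 2.2(ii), (5) and the definition of $m$ yield
$$\begin{aligned}\rho(x_{n+1})^2&\le(1-\beta_n)\rho(x_n)^2+\beta_n\Big[m_\infty-\|u_n-u\|^2-\frac{\delta}{\beta_n}r(u_n)^2\Big]\\ &\le(1-\beta_n)\rho(x_n)^2+\beta_n\big[m_\infty-m(\delta/\beta_n)\big].\end{aligned}\tag{7}$$
The last bracket tends to $0$ because $\beta_n\to0$. By Lemma 2.3, $\rho(x_n)\to0$.

By Lemma 2.2(i), $\{x_n\}$ is a Cauchy sequence and its limit $p$ satisfies $\rho(p)=0$, that is, $q_k\to p$. Then (5) gives $r(p)=0$ and $\|p-u\|^2\le m_\infty$. So $p\in\Omega$, and by (4) it is a point of $\Omega$ nearest to $u$. If $p'$ is another such point, the constant sequence $q_k=p'$ also satisfies (5). The same argument then gives $x_n\to p'$, so $p'=p$. □

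We now prove the theorem of Ezeora and Izuchukwu.

**Theorem 3.2.** *Let $C\subset H_1$ be nonempty, closed and convex, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. Let $M:H_1\to2^{H_1}$ be maximal monotone, $f:H_1\to H_1$ be $\alpha$-ism, and $S:H_2\to H_2$ be $\mu$-strictly pseudocontractive. Let*
$$\gamma\in[\mu,1),\qquad\lambda\in(0,2\alpha),\qquad\{\gamma_n\}\subset[a,b]\subset\big(0,\|A\|^{-2}\big),$$
*and let $\{\beta_n\}\subset(0,1)$ satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Define $\Gamma$ by (2), and suppose that $\Gamma\cap C\ne\emptyset$. Then, for all $x_1,u\in H_1$, the sequence $\{x_n\}$ generated by (3) converges strongly to the point of $\Gamma\cap C$ nearest to $u$.*

*Proof.* Put $G=I-T_\gamma=(1-\gamma)(I-S)$ and $B=A^*GA$. For $\xi,\eta\in H_2$ and $w=(I-S)\xi-(I-S)\eta$, strict pseudocontractivity says that $\|\xi-\eta-w\|^2\le\|\xi-\eta\|^2+\mu\|w\|^2$. Hence
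$$2\langle w,\xi-\eta\rangle\ge(1-\mu)\|w\|^2\ge(1-\gamma)\|w\|^2.$$
Multiplying by $1-\gamma$ and taking $\xi=Ax$, $\eta=Ay$, we obtain
$$2\langle Bx-By,x-y\rangle\ge\|GAx-GAy\|^2\ge\|A\|^{-2}\|Bx-By\|^2.\tag{8}$$
Thus $B$ is $\kappa$-ism with $2\kappa=\|A\|^{-2}$.

If $y\in\Gamma$, then $GAy=0$ and $By=0$, so (8) shows that $Bx=0$ implies $GAx=0$. The converse is trivial, and therefore $B^{-1}(0)=A^{-1}F(S)$. By Lemma 2.1, $R=J^M_\lambda(I-\lambda f)$ is averaged and $F(R)=(M+f)^{-1}(0)$. Proposition 3.1 now applies with $\Omega=\Gamma\cap C$. □

The next result covers every instance in which the assertion printed in [11] is true.

**Corollary 3.3.** *In Theorem 3.2, replace the hypothesis $\Gamma\cap C\ne\emptyset$ by $\Gamma\ne\emptyset$, and put*
$$\Omega'=\{z\in H_1:\ z=J^M_\lambda(I-\lambda f)P_Cz,\ Az\in F(S)\}.$$
*Then $\{x_n\}$ converges strongly to a point of $\Gamma$ if and only if $\Omega'\neq\emptyset$ and the point of $\Omega'$ nearest to $u$ belongs to $\Gamma$.*

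*Proof.* Let $B$ and $R$ be as above; the properties proved for them used only $\Gamma\ne\emptyset$. Let $c$ be a constant in (1) common to $R$ and $P_C$. Applying (1) twice and using $\|e+e'\|^2\le2\|e\|^2+2\|e'\|^2$, we see that $RP_C$ is averaged with constant $c/2$.

If $\Omega'\ne\emptyset$, apply Proposition 3.1 with $H_1$ in place of $C$ and $RP_C$ in place of $R$. It shows that $\{x_n\}$ converges strongly to the point of $\Omega'$ nearest to $u$.

It remains to check that $x_n\to z\in\Gamma$ forces $\Omega'\ne\emptyset$. In that case $u_n\to z$ and $\gamma_nBu_n\to0$. Passing to the limit in (3) gives $z=RP_Cz$, so $z\in\Omega'$. □

Theorem 3.2 also applies to the problem of Moudafi [16].

**Corollary 3.4.** *Let $C,A,M,f,\{\gamma_n\},\{\beta_n\}$ be as in Theorem 3.2. Let $N:H_2\to2^{H_2}$ be maximal monotone, let $g:H_2\to H_2$ be $\nu$-ism, and let $0<\lambda<2\min\{\alpha,\nu\}$. Suppose that*
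$$\Omega=\{z\in C:\ 0\in f(z)+M(z),\ 0\in g(Az)+N(Az)\}\ne\emptyset.$$
*Then, for all $x_1,u\in H_1$, the sequence generated by (3), with $J^N_\lambda(I-\lambda g)$ in place of $T_\gamma$, converges strongly to the point of $\Omega$ nearest to $u$.*

*Proof.* By Lemma 2.1, $S=J^N_\lambda(I-\lambda g)$ is nonexpansive and $F(S)=(N+g)^{-1}(0)$. Apply Theorem 3.2 with $\mu=\gamma=0$. □

## 4. Application to Split Convex Minimization Problems

Let $\varphi:H_1\to\mathbb R$ be convex and differentiable with a $\frac1\alpha$-Lipschitz gradient. Let $\psi:H_1\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Then $\nabla\varphi$ is $\alpha$-ism by the Baillon–Haddad theorem [2]. Also, $\partial\psi$ is maximal monotone, and the minimizers of $\varphi+\psi$ are exactly the zeros of $\nabla\varphi+\partial\psi$ (see [4]). Theorem 3.2 therefore gives the following result.

**Theorem 4.1.** *Let $\varphi$ and $\psi$ be as above, and let $C,A,S$ and the parameters be as in Theorem 3.2. Suppose that*
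$$\Omega=\{z\in C:\ z\text{ minimizes }\varphi+\psi\text{ over }H_1,\ Az\in F(S)\}\ne\emptyset.$$
*Then, for all $x_1,u\in H_1$, the sequence generated by (3) with $M=\partial\psi$ and $f=\nabla\varphi$ converges strongly to the point of $\Omega$ nearest to $u$.*
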